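\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\bG}{\mathbb G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sn}[1]{\|#1\|_\infty}

\title{Functional Registration and Anchors:\\ Identifiability at Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
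A random curve $X$ is observed after its time axis has been deformed by a random warp $T$ with identity mean. Chakraborty and Panaretos proved that the two can be separated when $X$ has rank one, and showed by example that this can fail at rank two. We extend their theorem to latent processes of any rank, finite or infinite, with no Gaussian, density or smoothness assumption. If $T$ is independent of $X$, its law is identifiable as soon as $X$ has an \emph{anchor}. For a compactly supported law, it is enough that a single curve of the support has no flat stretch and cannot be reparametrised into another curve of the support. Anchors are generic, whatever the joint law of the scores, both among finite-rank processes and among bounded equicontinuous processes. The law of $X$ is identifiable as well when its paths are piecewise analytic and the warps range over a compact set. Independence is needed only in a form that is void at rank one, so the earlier theorem is a special case. We prove a partial converse, test the hypotheses on counterexamples, and construct a strongly consistent estimator of the warp law that uses neither the rank nor a penalty.
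\end{abstract}

{\footnotesize\tableofcontents}

\section{Background and Contributions}

\subsection*{Background}

The curves in a functional sample tend to differ both in the values they attain (amplitude variation) and in the times at which they attain them (phase variation). The usual description is that one observes
\[
\widetilde X=X\circ T^{-1},
\]
where $X$ is a latent curve on $[0,1]$ and $T$ is a random increasing homeomorphism of $[0,1]$ with $E(T)=\Id$. Registration seeks to separate $T$ from $X$. This is a well-posed aim only if the law of $\widetilde X$ determines the two components.

The reference result is Theorem~1 of \citet{CP}. It concerns their \emph{standard model}
\begin{equation}\label{standard}
X(t)=\xi\phi(t)+\delta\epsilon(t),
\end{equation}
with a random scalar $\xi$, a fixed template $\phi$ and a random curve $\epsilon$. The theorem gives identifiability when $\delta=0$, for $C^1$ warps and a $C^1$ template whose derivative has at most countably many zeros. A random vertical shift may be added; see the supplement of that paper and \citet[Theorem~2.1]{FH}.

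At higher rank the picture has been mostly negative. \citet{CP} give five counterexamples, and \citet{WK} also conclude that uniqueness cannot be guaranteed beyond rank one. Later methodological work takes rank one as the limit of identifiability \citep[Section~3.4]{Bauer}, and the multivariate model of \citet{CM} again rests on one template with scalar amplitudes. For $\delta\ne0$, \citet{TM} and \citet[Section~4.2]{CP} bound an asymptotic bias, and their bounds vanish only as the departure from a single template does.

That higher-rank analysis of Chakraborty and Panaretos assumes that $T$ is independent of $X$, as do random-effects models such as the basic model of \citet{GC}. Independence alone cannot give identifiability, since $(\widetilde X,\Id)$ is always an independent explanation of the data. We ask how much must be added to it. The answer turns out to be very little, and it does not involve the rank.

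\subsection*{Our Contributions}

\begin{enumerate}
\item We prove an identifiability theorem for latent processes of arbitrary and unknown rank (Theorem~\ref{main}). It contains the rank-one theorems above, and frees them of differentiability (Corollary~\ref{rankone}).
\item We show that its hypothesis can be checked on a single curve (Proposition~\ref{onecurve}) and holds generically, for every joint law of the scores (Theorem~\ref{generic}). It also holds in explicit families, including model \eqref{standard} with any fixed $\delta$ when $\epsilon$ has lighter tails than $\xi$ (Proposition~\ref{families}).
\item We show that for finitely supported laws the hypothesis is necessary for the first assertion of the theorem (Theorem~\ref{converse}), and we give counterexamples concerning the other assumptions.
\item We estimate the law of the warp from fully observed curves, and prove strong consistency (Theorem~\ref{consistency}).
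\end{enumerate}

The main idea is to select curves by criteria that warping cannot affect, such as their initial value or their maximum. Under independence, such a selection changes the law of $X$ but not that of $T$. If some selection pins the latent curve down, the variation that remains is pure phase. We need not know which selection does so, and two competing models may use different ones. Each warp law is then a convolution factor of the other, and a martingale argument shows that they coincide.

Several ingredients have precedents. Selecting a limiting subpopulation is in the spirit of identification at infinity \citep{Cham}. The word ``anchor'' is borrowed from the analogous separability condition for nonnegative factorisations \citep{DS,AGM}. Lemma~\ref{tight} is a standard device for convolutions on groups \citep[Chapter~III]{Par}, and Lemma~\ref{absorb} treats an instance of the equation of \citet{CD}. Lemma~\ref{cancel} is a relative of the convolution theorem of \citet{Tit}; see \citet{Gar} for a version on certain Lie groups. Lemma~\ref{unique} is the classical argument for generic uniqueness of maximisers, which goes back to \citet{Maz}. The estimator combines the local variation method of \citet{CP} with the square-root representation of \citet{Sri}.

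\section{Identifiability and Counterexamples}\label{sec:id}

Let $\cC=C[0,1]$ with the supremum norm, and let $\bG$ be the group of increasing homeomorphisms of $[0,1]$, called \emph{warps}. In the uniform topology $\bG$ is a Polish group, and $(x,g)\mapsto x\circ g$ is continuous on $\cC\times\bG$. A random warp $T$ is \emph{centred} if $E\,T(t)=t$ for all $t$. A \emph{model} is a pair $(X,T)$ consisting of a random element of $\cC$ and a centred random warp. Its observed curve is $\widetilde X=X\circ T^{-1}$.

Centring is only a choice of time scale. If $S$ is any random warp, then $h=E(S)$ is a warp, and for any random curve $Z$ the pair
\begin{equation}\label{centring}
(Z\circ h^{-1},\,S\circ h^{-1})
\end{equation}
is a model with observed curve $Z\circ S^{-1}$. We call it the \emph{centred version} of $(Z,S)$.

A Borel set $A\subset\cC$ is \emph{invariant} if $x\circ g\in A$ for all $x\in A$ and $g\in\bG$. A Borel map $N:\cC\to\cC$ is \emph{equivariant} if $N(x\circ g)=N(x)\circ g$. The identity and $x\mapsto x/\sn{x}$ are examples, with $0/0=0$. A curve is \emph{nowhere constant} if it is constant on no interval of positive length.

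\begin{definition}[Anchors]\label{def:anchor}
A random curve $Y$ is \emph{anchored} if there are invariant sets $A_n$ with $P(Y\in A_n)>0$, an equivariant map $N$, and a nowhere constant curve $f$ (the anchor) such that
\[
P\big(\sn{N(Y)-f}>\eta \,\big|\, Y\in A_n\big)\longrightarrow0\qquad\text{for every }\eta>0 .
\]
It is \emph{phase-free} if it lies almost surely in a \emph{transversal}, that is, a Borel set of nowhere constant curves no two of which differ by a warp.
\end{definition}

A phase-free curve is anchored (Lemma~\ref{borel}). Being anchored is much weaker, because the probabilities $P(Y\in A_n)$ may tend to zero and nothing is asked of $Y$ outside these events.

\begin{definition}[Piecewise analytic processes]
A random curve $X$ is \emph{piecewise analytic} if there are fixed knots $0=a_0<\dots<a_L=1$ and constants $C_M$, $M\in\mathbb N$, with the following property. Almost surely $X$ is $C^\infty$ on each $[a_{l-1},a_l]$, and on the event $\{\sn X\le M\}$ it satisfies $|X^{(p)}|\le C_M^{p+1}p!$ there for all $p\ge0$.
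\end{definition}

Every finite-rank process built from polynomials, trigonometric functions or splines is piecewise analytic, whatever the law of its scores. So are infinite series such as $\sum_k e^{-k}\xi_k\cos(k\pi t)$ with $|\xi_k|\le1$.

\begin{theorem}[Identifiability]\label{main}
Let $\Pi$ be an equivariant map. For $i=1,2$, let $(X_i,T_i)$ be a model in which $T_i$ is independent of $Y_i=\Pi(X_i)$. Suppose that $\widetilde X_1\eqd\widetilde X_2$.
\begin{itemize}
\item[(a)] If $Y_1$ is anchored, then $T_1\eqd T_2\circ R$ for a centred random warp $R$ independent of $T_2$.
\item[(b)] If $Y_1$ and $Y_2$ are anchored, then $T_1\eqd T_2$.
\item[(c)] If $Y_1$ is phase-free and $Y_2$ is anchored, then $(X_1,T_1)\eqd(X_2,T_2)$. Moreover, a single Borel map recovers $T_i$ from $\widetilde X_i$ almost surely in both models.
\item[(d)] If $\Pi$ is the identity, $X_1$ and $X_2$ are anchored and piecewise analytic, and the law of $T_1$ has compact support in $\bG$, then $(X_1,T_1)\eqd(X_2,T_2)$.
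\end{itemize}
\end{theorem}

All proofs are in Appendix~\ref{proofs}. The principal case is $\Pi(x)=x$, where $T_i$ is independent of $X_i$. The two models need not have the same rank, basis or anchor. Part (a) assumes nothing about the law of $X_2$. It says that an anchored model removes all the independent phase variation there is, and that any competitor removes only a factor of it. The compactness in (d) holds, for example, when $T_1$ and $T_1^{-1}$ have a deterministic Lipschitz constant.

Other choices of $\Pi$ weaken the independence assumption. With $\Pi(x)=|x-x(0)|/\sn{x-x(0)}$, the curve $\Pi(X)$ is deterministic at rank one, and the assumption disappears.

\begin{corollary}[Rank one]\label{rankone}
Let $(X_i,T_i)$, $i=1,2$, be models with $X_i=\zeta_i+\xi_i\phi_i$, where $\phi_i\in\cC$ is nowhere constant and $\zeta_i,\xi_i$ are random scalars with $\xi_i\neq0$ almost surely. The dependence between $\zeta_i,\xi_i,T_i$ is arbitrary. Then $\widetilde X_1\eqd\widetilde X_2$ if and only if $(X_1,T_1)\eqd(X_2,T_2)$.
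\end{corollary}

When $\zeta_i=0$ and $\int\phi_i^2=1$, this yields $T_1\eqd T_2$, $\phi_1=\pm\phi_2$ and $\xi_1\eqd\pm\xi_2$. That is the identifiability statement of \citet{CP}, whose proof also uses $\xi_i\ne0$.

We next show that anchors are common. The basic criterion concerns one curve.

\begin{proposition}[One curve suffices]\label{onecurve}
Let $A$ be an invariant set, possibly $\cC$, with $P(X\in A)>0$. Suppose that the law of $X$ given $X\in A$ has compact support $K$. Suppose also that $K$ contains a nowhere constant curve $f$, and no other curve of the form $f\circ h$ with $h$ a continuous nondecreasing map of $[0,1]$ onto itself. Then $X$ is anchored.

In particular, $X$ is anchored if $x\mapsto x(0)$ has a unique maximiser on $K$ and this maximiser is nowhere constant.
\end{proposition}

In the next theorem the constants $c_k$ are parameters of the model, common to all subjects. They may be as small as one likes.

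\begin{theorem}[Genericity]\label{generic}\
\begin{itemize}
\item[(a)] Let $\phi_1,\dots,\phi_r\in\cC$ be such that every nontrivial linear combination is nowhere constant. Let $(\xi_1,\dots,\xi_r)$ be any random vector that is not almost surely zero. Then
\[
X=\sum_{k=1}^r\xi_k(\phi_k+c_k)
\]
is anchored for Lebesgue-almost every $c\in\mathbb R^r$.
\item[(b)] Let $Z$ be any random curve whose law has compact support in $\cC$, and let $Z=m+\sum_{k\ge1}\xi_k\phi_k$ be its Karhunen--Lo\`eve expansion. Let $\Lambda$ be a product of atomless probability measures on $\mathbb R$ under which $\sum_{k\ge0}|c_k|<\infty$ almost surely. Then
\[
X=Z+c_0\,\Id+\sum_{k\ge1}c_k\xi_k=(m+c_0\,\Id)+\sum_{k\ge1}\xi_k(\phi_k+c_k)
\]
is anchored for $\Lambda$-almost every $c$.
\end{itemize}
\end{theorem}

The scores may be dependent, discrete or singular, and in (a) they need have no moments. A mean function is accommodated in (a) by a constant score. For analytic $\phi_k$, the hypothesis of (a) only says that $1,\phi_1,\dots,\phi_r$ are linearly independent. No peaks or other interior landmarks are required, so monotone growth curves are covered.

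Many processes are anchored without any perturbation.

\begin{proposition}[Explicit families]\label{families}
Each of the following random curves is anchored.
\begin{itemize}
\item[(a)] The standard model \eqref{standard} with any $\delta$, if $\phi$ is nowhere constant, $\xi$ is unbounded, and
\begin{equation}\label{tails}
P(\sn\epsilon>\eta y)=o\{P(|\xi|>y)\}\quad\text{as }y\to\infty,\text{ for every }\eta>0 .
\end{equation}
The curve $\epsilon$ may have infinite rank and may depend on $\xi$.
\item[(b)] A series $m+\sum_k\xi_k\phi_k$ with $m,\phi_k\in\cC$, $\sum_k\sn{\phi_k}<\infty$, $\phi_k(0)>0$, and independent scores in $[-1,1]$, if $m+\sum_kb_k\phi_k$ is nowhere constant. Here $b_k$ is the largest point in the support of $\xi_k$.
\item[(c)] A curve whose law has a density $w$ with respect to the law of a Gaussian curve $G$, if $t\mapsto\Cov\{G(t),G(0)\}$ is nowhere constant and $|\log w(x)|\le C(1+\sn x^{p})$ for some $C$ and $0<p<2$.
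\end{itemize}
\end{proposition}

For instance, take the rank two and rank three designs that \citet[Section~5.3]{CP} simulate as potentially unidentifiable, with independent Gaussian scores and independent warps. They are anchored by (c), their paths are analytic, and their warps are uniformly bi-Lipschitz. They therefore belong to the identifiable class of Theorem~\ref{main}(d).

We turn to the necessity of the hypotheses. For finitely supported laws, anchoring is exactly what Theorem~\ref{main}(a) requires. Note that a fixed change of time scale does not affect whether a curve is anchored.

\begin{theorem}[A converse]\label{converse}
Let $X$ take finitely many values, all nowhere constant, and suppose that $X$ is not anchored. Then there are $h\in\bG$ and models $(X_i,T_i)$, with $T_i$ independent of $X_i$ and $X_1\eqd X\circ h$, such that $\widetilde X_1\eqd\widetilde X_2$ but the conclusion of Theorem~\ref{main}(a) fails.
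\end{theorem}

\begin{counterexample}[The exceptional set]\label{ce1}
Let $\xi_1,\xi_2$ be independent standard exponential variables. Their sum $\xi$ is independent of $U=\xi_1/\xi$. Write
\begin{equation}\label{two}
X(t)=\xi_1(1+t)+\xi_2(1+t^2)=\xi\{1+W(t)\},\qquad W(t)=Ut+(1-U)t^2 .
\end{equation}
The model $(X,\Id)$ and the centred version of $(\xi(1+\Id),W^{-1})$ both have independent components. They have the same observed curve and different warp laws. The second latent curve is determined by its value at $0$, so it is phase-free. By Theorem~\ref{main}(b), $X$ is not anchored. Thus the null set in Theorem~\ref{generic}(a) can be nonempty, and boundedness cannot be dropped from Proposition~\ref{families}(b).
\end{counterexample}

\begin{counterexample}[Small $\delta$ does not replace light tails]
Let $\xi\ne0$ have any law, let $\sigma$ be an independent symmetric sign, and put $W(t)=t+\delta\sigma t(1-t)$ with $0<\delta<1$. The same argument applies to
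\[
X(t)=\xi\{1+W(t)\}=\xi(1+t)+\delta\,\sigma\xi\,t(1-t).
\]
This is a standard model with $\sn\epsilon=|\xi|/4$. So \eqref{tails} cannot be replaced by $\sn\epsilon\le|\xi|$, however small $\delta$ is. If $\xi$ is itself a symmetric sign, the scores $\xi$ and $\sigma\xi$ are independent and bounded. Hence $\phi_k(0)=0$ cannot be allowed in Proposition~\ref{families}(b).
\end{counterexample}

\begin{counterexample}[Mean independence is not enough]
In \eqref{two}, let $\xi_1,\xi_2$ instead be independent and uniform on $[0,1]$. Then $X$ is anchored by Proposition~\ref{families}(b). Put
\[
h_\xi=E(W^{-1}\mid\xi),\qquad X_2=\xi(1+h_\xi^{-1}),\qquad T_2=W^{-1}\circ h_\xi^{-1}.
\]
The curve $X_2$ is determined by $X_2(0)=\xi$, so it is phase-free. Also $E(T_2\mid X_2)=\Id$ and $X_2\circ T_2^{-1}=X$. Since $U$ is not a function of $\xi$, the warp $T_2$ is not degenerate. Comparing with $(X,\Id)$ shows that independence cannot be weakened to $E(T\mid X)=\Id$ in Theorem~\ref{main}(b).
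\end{counterexample}

\begin{counterexample}[The latent law needs more than an anchor]\label{ce4}
The warps $g_s(t)=e^st/(1-t+e^st)$ satisfy $g_s\circ g_{s'}=g_{s+s'}$, so a classical example on the line \citep[Chapter~XV]{Fel} can be transplanted. Let $V$ and $V_1$ have characteristic functions $(1-|u|)_+$ and $(1-|u|/2)_+$. Let that of $V_2$ equal $1-|u|/2$ on $[-1,1]$ and $1/(2|u|)$ elsewhere. These exist by P\'olya's criterion. Taking the variables independent gives $V_1-V\eqd V_2-V$.

Let $Z_i$ equal $2\,\Id$ or $g_{V_i}$ according to an independent fair coin. The centred versions of $(Z_1,g_V)$ and $(Z_2,g_V)$ have independent components and the same observed law. Both latent curves are anchored, through the set $\{x:x(1)=2\}$, but their laws differ.
\end{counterexample}

\begin{remark}[Scope]
Anchors identify the law of $T$ with no regularity assumption. We identify the law of $X$ only in cases (c) and (d) of Theorem~\ref{main}, and every individual warp only in case (c). Counterexample~\ref{ce4} shows that the two extra hypotheses in (d) cannot both be removed. We do not know whether either can be removed alone, or whether Theorem~\ref{converse} extends to general laws.
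\end{remark}

\section{Penalty-Free Methodology}\label{sec:method}

The sets $A_n$ in Definition~\ref{def:anchor} are unknown, but the data can locate them. In this section and the next, $(X,T)$ is a model satisfying the following assumption.
\begin{itemize}
\item[(S)] $X$ and $T$ are independent. Almost surely both are absolutely continuous, and $X'\ne0$ almost everywhere.
\end{itemize}

For a nowhere constant $x\in\cC$ of bounded variation, let $F_x(t)$ be the fraction of its total variation accumulated on $[0,t]$. This is the local variation distribution of \citet{CP}. It is a warp. Put $Q_x=F_x^{-1}$, and call $x^\circ=x\circ Q_x$ the \emph{shape} of $x$. Since $F_{x\circ g}=F_x\circ g$, we have
\[
Q_{\widetilde X}=T\circ Q_X,\qquad \widetilde X^\circ=X^\circ .
\]
Under (S), $F_X$ is absolutely continuous with an almost everywhere positive derivative, so $Q_X$ is absolutely continuous too.

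Write $\|\cdot\|$ for the norm of $L^2[0,1]$. If a warp $g$ and its inverse are absolutely continuous, then $U_g\psi=(\psi\circ g)\sqrt{g'}$ is a unitary operator on $L^2[0,1]$, with inverse $U_{g^{-1}}$. Define
\[
u=\sqrt{Q_{\widetilde X}'},\qquad q=E\sqrt{T'},\qquad v=U_{Q_X}q .
\]
The unit vector $u$ is observable. Below, $\Var$ denotes the expected squared $L^2$ distance from the mean.

\begin{lemma}[Local variations and selection]\label{anova}
Under {\rm(S)}, every invariant set $A$ with $P(X\in A)>0$ satisfies
\[
\big\|E(u\mid\widetilde X\in A)\big\|^2=\|q\|^2-\Var(v\mid X\in A).
\]
\end{lemma}

The left side can be estimated, and $\|q\|$ does not depend on $A$. Maximising the left side therefore selects curves whose latent local variation distributions vary least. On those curves the rank-one method can be applied.

\subsection{Fully Observed Functions}

Fix an enumeration $B_1=\cC,B_2,\dots$ of a countable algebra generating the Borel sets of $\cC$. One choice is the algebra generated by the sets $\{x:x(t)\le a\}$ with $t,a$ rational. Let $(X_i,T_i)$ now denote independent copies of $(X,T)$, and suppose that $\widetilde X_1,\dots,\widetilde X_n$ are observed.

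\begin{itemize}
\item[Step 1:] Compute $\widetilde Q_i=Q_{\widetilde X_i}$, $u_i=(\widetilde Q_i')^{1/2}$, and the index sets $I_j=\{i\le n:\widetilde X_i^\circ\in B_j\}$.
\item[Step 2:] Among the $j\le n$ with $|I_j|\ge\sqrt n$, let $\hat\jmath$ be the first that maximises $\big\||I_j|^{-1}\sum_{i\in I_j}u_i\big\|$. Put $\widehat I=I_{\hat\jmath}$.
\item[Step 3:] Set $\overline Q=|\widehat I|^{-1}\sum_{i\in\widehat I}\widetilde Q_i$, and $\widehat T_i=\widetilde Q_i\circ\overline Q^{-1}$ for $i\in\widehat I$.
\item[Step 4:] Estimate the law $\mu$ of $T$ by $\widehat\mu_n=|\widehat I|^{-1}\sum_{i\in\widehat I}\delta_{\widehat T_i}$.
\end{itemize}

Step 3 is the estimator of \citet{CP}, applied to the selected subsample. The procedure requires no rank, basis or penalty.

\section{Asymptotic Theory}

Since $u$ involves a derivative, we ask that the anchor be approached in a stronger norm. Call $X$ \emph{strongly anchored} if there are invariant sets $A_n$ with $P(X\in A_n)>0$, and an absolutely continuous $f$ with $f'\ne0$ almost everywhere, such that
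\[
P\Big(\int_0^1|F_X'-F_f'|>\eta\ \Big|\ X\in A_n\Big)\longrightarrow0\qquad\text{for every }\eta>0 .
\]
This holds in Proposition~\ref{onecurve} if $K$ is compact in $C^1[0,1]$ and $f'\neq0$ almost everywhere. Indeed, the proof of that proposition takes $N$ to be the identity, and the uniform and $C^1$ topologies then agree on $K$. In particular, it holds for almost every $c$ in Theorem~\ref{generic}(a) when the $\phi_k$ are analytic on $[0,1]$.

Let $d_W$ be the $1$-Wasserstein distance between laws on $(\bG,\sn\cdot)$.

\begin{theorem}[Strong Consistency]\label{consistency}
Suppose that {\rm(S)} holds and $X$ is strongly anchored. Then, almost surely as $n\to\infty$,
\begin{itemize}
\item[(a)] $|\widehat I|^{-1}\sum_{i\in\widehat I}\sn{\widehat T_i-T_i}\to0$;
\item[(b)] $d_W(\widehat\mu_n,\mu)\to0$.
\end{itemize}
\end{theorem}

Thus the warp law can be estimated without asymptotic bias at a fixed distance from rank one. We claim no rate, since the hypothesis does not restrict how small $P(X\in A_n)$ may be.

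\appendix
\section{Supplementary Material}
\subsection{Proofs of Formal Statements}\label{proofs}

Let $\mu,\sigma$ be finite signed measures on $\bG$, and let $\nu$ be one on $\cC$. We write $\mu*\sigma$ for the image of $\mu\otimes\sigma$ under $(g,h)\mapsto g\circ h$, and $\mu*\nu$ for the image of $\mu\otimes\nu$ under $(g,x)\mapsto x\circ g^{-1}$. Then $(\mu*\sigma)*\nu=\mu*(\sigma*\nu)$. Both operations are weakly continuous on probability measures.

We begin with four lemmas used in the proof of Theorem~\ref{main}.

\begin{lemma}\label{borel}
Let $B$ be a transversal. Then $[B]=\{y\circ g^{-1}:y\in B,\ g\in\bG\}$ is an invariant Borel set. There is a Borel map $\tau_B:[B]\to\bG$, equal to $\Id$ on $B$, such that $\tau_B(x\circ g^{-1})=g\circ\tau_B(x)$ for all $x\in[B]$ and $g\in\bG$. Every phase-free random curve is anchored.
\end{lemma}

\begin{proof}
Suppose that $y\circ g=y$ with $g\ne\Id$. Let $(a,b)$ be a component of $\{t:g(t)\ne t\}$. Replacing $g$ by $g^{-1}$ if necessary, assume $g(t)>t$ on $(a,b)$. The iterates $g^n(t)$ increase to $b$, so $y(t)=y(b)$ throughout $(a,b)$. A nowhere constant curve is therefore fixed by no warp other than $\Id$.

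It follows that the continuous map $(y,g)\mapsto y\circ g^{-1}$ is injective on $B\times\bG$. By the Lusin--Souslin theorem, an injective Borel map from a Borel subset of a Polish space into a Polish space has a Borel image and a Borel inverse \citep[Section~15.A]{Kec}. Let $\tau_B$ be the second coordinate of the inverse. Its stated properties follow from injectivity.

If $Y\in B$ almost surely, choose $f\in B$ in the support of $Y$. Let $B^{(n)}=\{y\in B:\sn{y-f}<1/n\}$. The events $\{Y\in[B^{(n)}]\}$ and $\{Y\in B^{(n)}\}$ agree almost surely and have positive probability. So Definition~\ref{def:anchor} holds with $A_n=[B^{(n)}]$ and $N$ the identity.
\end{proof}

\begin{lemma}\label{tight}
Let $\mu$ be a probability measure on $\bG$. Let $\nu_n$ be probability measures, all on $\cC$ or all on $\bG$. If $(\mu*\nu_n)$ is tight, then so is $(\nu_n)$.
\end{lemma}

\begin{proof}
Choose compact sets $L$ and $K$ with $\mu(L)\ge1-\eta$ and $(\mu*\nu_n)(K)\ge1-\eta$ for all $n$. On $\cC$, the identity $x=(x\circ g^{-1})\circ g$ shows that $\nu_n$ gives mass at least $1-2\eta$ to the compact set $\{y\circ g:y\in K,\ g\in L\}$. On $\bG$, use $h=g^{-1}\circ(g\circ h)$ and the compact set $\{g^{-1}\circ k:g\in L,\ k\in K\}$.
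\end{proof}

\begin{lemma}\label{absorb}
If $\mu$ is the law of a centred random warp and $\sigma$ is a probability measure on $\bG$ with $\mu*\sigma=\mu$, then $\sigma=\delta_{\Id}$.
\end{lemma}

\begin{proof}
Let $T\sim\mu$ and $G_1,G_2,\ldots\sim\sigma$ be independent. Since $t=E\,T(G_1(t))=E\,G_1(t)$, the $G_j$ are centred. Put $H_n=G_n\circ\dots\circ G_1$ and $\beta(y)=E\{G_1(y)-y\}^2$. The function $\beta$ is continuous. Conditioning on $H_n$ gives
\[
E\,H_{n+1}(t)^2=E\,H_n(t)^2+E\,\beta(H_n(t)).
\]
As $0\le H_n\le1$, it follows that $\sum_nE\int_0^1\beta(H_n(t))\,dt\le1$.

Next, $T\circ H_n\sim\mu$ for every $n$. By Lemma~\ref{tight}, a subsequence of $(H_n)$ converges in law to a random element $H$ of $\bG$. Therefore $E\int_0^1\beta(H(t))\,dt=0$. Every value of $H$ maps $[0,1]$ continuously onto itself, so $\beta\equiv0$. Hence $G_1=\Id$ almost surely.
\end{proof}

\begin{lemma}\label{cancel}
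Fix knots $0=a_0<\dots<a_L=1$ and a constant $C$. Let $\mathcal A$ be the set of $x\in\cC$ that are $C^\infty$ on each $[a_{l-1},a_l]$, with $|x^{(p)}|\le C^{p+1}p!$ there for all $p\geq0$. Let $\mu$ be a compactly supported probability measure on $\bG$, and let $\nu$ be a finite signed measure on $\mathcal A$. If $\mu*\nu=0$, then $\nu=0$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $\mathcal A$ is compact, and the one-sided derivatives at the knots are continuous functions on it. We prove the following claim by induction on $k\ge0$.

\smallskip
\noindent\emph{Claim.} Let $\lambda$ be any compactly supported probability measure on $\bG$, let $\nu$ be any finite signed measure on $\mathcal A$, and put $d(y_1,\dots,y_k)=\int x(y_1)\cdots x(y_k)\,\nu(dx)$. If
\begin{equation}\label{kill}
\int d\big(s(t_1),\dots,s(t_k)\big)\,\lambda(ds)=0\qquad\text{for all }t_1,\dots,t_k\in[0,1],
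\end{equation}
then $d\equiv0$.

\smallskip
For $k=0$, $d$ is a constant and the claim is immediate. Let $k\ge1$, write $z=(y_2,\dots,y_k)$, and suppose that $d\not\equiv0$. Let $[a,b]$ be the first interval between consecutive knots such that $d$ does not vanish identically on $[a,b]\times[0,1]^{k-1}$.

The derivative bounds allow differentiation under the integral, and show that $y\mapsto d(y,z)$ is analytic on $[a,b]$ for each $z$. Hence there is a least $p\ge0$ for which the Taylor coefficient
\[
d_p(z)=\int x(y_2)\cdots x(y_k)\,\frac{x^{(p)}(a+)}{p!}\,\nu(dx)
\]
is not identically zero. Put $w(y)=(y-a)^p\mathbf 1\{y>a\}$. There is a constant $C'$ such that
\begin{equation}\label{taylor}
|d(y,z)-w(y)d_p(z)|\le C'(y-a)_+\,w(y)\qquad\text{for }0<y\le b\text{ and all }z .
\end{equation}
For $y>a$ this is Taylor's formula. For $0<y\le a$ both sides vanish, by the choice of $[a,b]$.

The function $\bar s(t)=\max\{s(t):s\in\operatorname{supp}\lambda\}$ is continuous, with $\bar s(0)=0$ and $\bar s(1)=1$. For large $n$, choose $\theta_n>0$ with $\bar s(\theta_n)=a+1/n\le b$. The open set $\{s:s(\theta_n)>a\}$ meets the support of $\lambda$. So we can define probability measures
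\[
\lambda_n(ds)=\frac{w(s(\theta_n))\,\lambda(ds)}{\int w(s(\theta_n))\,\lambda(ds)} .
\]
Take $t_1=\theta_n$ in \eqref{kill}, and apply \eqref{taylor} with $y=s(\theta_n)\in(0,a+1/n]$. This gives
\[
\Big|\int d_p\big(s(t_2),\dots,s(t_k)\big)\,\lambda_n(ds)\Big|\le C'/n\qquad\text{for all }t_2,\dots,t_k .
\]
The $\lambda_n$ are carried by the compact support of $\lambda$, so they have a weak limit point $\lambda_\infty$ there. The pair $(d_p,\lambda_\infty)$ satisfies \eqref{kill} with $k-1$ variables. Moreover, $d_p$ has the required form, for the signed measure $x^{(p)}(a+)\nu(dx)/p!$. The induction hypothesis gives $d_p\equiv0$, a contradiction. This proves the claim.

Now let $\lambda$ be the image of $\mu$ under inversion. The left side of \eqref{kill} is a mixed moment of $\mu*\nu$, so it vanishes. By the claim, all mixed moments of $\nu$ vanish. Polynomials in point evaluations are dense in $C(\mathcal A)$ by the Stone--Weierstrass theorem, so $\nu=0$.
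\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mu_i$ be the law of $T_i$. By equivariance, $\widetilde Y_i:=\Pi(\widetilde X_i)=Y_i\circ T_i^{-1}$, and so $\widetilde Y_1\eqd\widetilde Y_2$.

(a) Take $A_n,N,f$ from Definition~\ref{def:anchor} for $Y_1$. By invariance, $\{Y_i\in A_n\}=\{\widetilde Y_i\in A_n\}$. This event therefore has the same positive probability in the two models. Conditionally on it, $T_i$ still has law $\mu_i$ and is independent of $Y_i$. Let $\nu_{i,n}$ be the conditional law of $N(Y_i)$. Since $N(\widetilde Y_i)=N(Y_i)\circ T_i^{-1}$, we obtain
\[
\mu_1*\nu_{1,n}=\mu_2*\nu_{2,n}.
\]
The left side converges weakly to $\mu_1*\delta_f$, and is therefore tight. By Lemma~\ref{tight}, $(\nu_{2,n})$ has a weak limit point $\nu$, and
\[
\mu_1*\delta_f=\mu_2*\nu .
\]
The singleton $B=\{f\}$ is a transversal. As $[B]$ is invariant, $\nu([B])=(\mu_2*\nu)([B])=1$. Apply $\tau_B$ to both sides of the last display. By Lemma~\ref{borel} we get $\mu_1=\mu_2*\rho$, where $\rho$ is the image of $\nu$ under $\tau_B$. If $R\sim\rho$ is independent of $T_2$, then $t=E\,T_2(R(t))=E\,R(t)$, so $R$ is centred.

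(b) Applying (a) in both directions gives $\mu_1=\mu_2*\rho$ and $\mu_2=\mu_1*\rho'$. Thus $\mu_1=\mu_1*(\rho'*\rho)$. By Lemma~\ref{absorb}, $R'\circ R=\Id$ almost surely for independent $R'\sim\rho'$ and $R\sim\rho$. Then $R=(R')^{-1}$ is independent of itself, so it is deterministic. Being centred, it equals $\Id$. Hence $\mu_1=\mu_2$.

(c) Let $B$ be a transversal with $Y_1\in B$ almost surely. Then $\widetilde Y_1\in[B]$ almost surely, so the same holds for $\widetilde Y_2$ and for $Y_2$. The warp $R=\tau_B(Y_2)$ is independent of $T_2$, and
\[
T_1=\tau_B(\widetilde Y_1)\eqd\tau_B(\widetilde Y_2)=T_2\circ R .
\]
By Lemma~\ref{borel} and part (b), $T_1\eqd T_2$. Lemma~\ref{absorb} now gives $R=\Id$. In both models, therefore, $T_i=\tau_B(\Pi(\widetilde X_i))$ and $X_i=\widetilde X_i\circ T_i$ almost surely. The joint laws agree.

(d) By (b), $\mu_1=\mu_2=\mu$. Fix $M$, and let $\nu$ be the difference of the laws of $X_1$ and $X_2$, restricted to $\{x:\sn x\le M\}$. This ball is invariant, so $\mu*\nu=0$. Using the union of the two sets of knots and the larger of the two constants, Lemma~\ref{cancel} gives $\nu=0$. Letting $M\to\infty$ yields $X_1\eqd X_2$. Independence then gives equality of the joint laws.
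\end{proof}

\begin{proof}[Proof of Corollary \ref{rankone}]
With $\Pi(x)=|x-x(0)|/\sn{x-x(0)}$ we have $\Pi(X_i)=\Pi(\phi_i)$ almost surely. This curve is nowhere constant, because a continuous real function whose modulus is constant on an interval is constant there. Being deterministic, it is phase-free and independent of $T_i$. Theorem~\ref{main}(c) gives one implication, and the other is immediate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{onecurve}]
The function $D(x)=\inf_{g\in\bG}\sn{x-f\circ g}$ is continuous and is unchanged by warping $x$. We show that $f$ is its only zero in $K$.

Let $x\in K$, and suppose that $f\circ g_n\to x$ uniformly. If $(g_n)$ were not equicontinuous, then along a subsequence there would be $s_n<t_n$ with $t_n-s_n\to0$, $g_n(s_n)\to a$ and $g_n(t_n)\to b>a$. The oscillation of $f$ on $[g_n(s_n),g_n(t_n)]$ equals that of $f\circ g_n$ on $[s_n,t_n]$, which tends to zero. Then $f$ would be constant on $[a,b]$, which is excluded. So a subsequence of $(g_n)$ converges uniformly to a continuous nondecreasing surjection $h$. Thus $x=f\circ h$, and the hypothesis gives $x=f$.

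By compactness, $\sup\{\sn{x-f}:x\in K,\ D(x)<1/n\}\to0$. The invariant sets $A_n=A\cap\{D<1/n\}$ have positive probability because $f\in K$. Definition~\ref{def:anchor} therefore holds with $N$ the identity. The last assertion follows from $(f\circ h)(0)=f(0)$.
\end{proof}

\begin{lemma}\label{unique}
Let $\ell_0,\ell_1,\dots$ be a finite or infinite sequence of continuous functions on a compact metric space $S$. Suppose that the $\ell_k$ with $k\ge1$ are uniformly bounded and separate points. Let $c_1,c_2,\dots$ be independent, with atomless laws and $\sum|c_k|<\infty$ almost surely. Then $\ell_0+\sum_{k\ge1}c_k\ell_k$ almost surely has a unique maximiser on $S$.
\end{lemma}

\begin{proof}
Fix $k\geq1$ and all coordinates other than $c_k$. The maximum value is a finite convex function of $c_k$. For every maximiser $s$, the number $\ell_k(s)$ is a subgradient of this function at $c_k$. A convex function on $\mathbb R$ is differentiable outside a countable set. By Fubini's theorem, almost surely all maximisers have the same value of $\ell_k$. This holds for all $k\ge1$ simultaneously, and these functions separate points.
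\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
(a) Write $\osc x=\max x-\min x$. The hypothesis makes $|s|_*=\osc(\sum_ks_k\phi_k)$ a norm on $\mathbb R^r$, and $\osc X=|\xi|_*$ for every $c$. Choose $M$ with $P(1/M\le|\xi|_*\le M)>0$. Let $S$ be the support of $\xi$ given this event. It is compact, omits the origin, and does not depend on $c$.

The set $A=\{x:1/M\le\osc x\le M\}$ is invariant. Given $X\in A$, the support of $X$ is the compact set
\[
K=\Big\{\sum_ks_k(\phi_k+c_k):s\in S\Big\},
\]
all of whose elements are nowhere constant. Apply Lemma~\ref{unique} with $\ell_0(s)=\sum_ks_k\phi_k(0)$, $\ell_k(s)=s_k$, and standard normal $c_k$. For Lebesgue-almost every $c$, the map $x\mapsto x(0)$ has a unique maximiser on $K$. Proposition~\ref{onecurve} applies.

(b) Let $S$ be the support of $Z$. Put $\ell_0(z)=z(0)$ and $\ell_k(z)=\int_0^1(z-m)\phi_k$ for $k\ge1$. The latter are uniformly bounded on $S$. The curves $z$ for which $z-m$ lies in the $L^2$-closed span of the $\phi_k$ form a closed set of full probability. This set contains $S$, so the $\ell_k$ with $k\geq1$ separate the points of $S$.

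The support of $X$ is the compact set $\Psi_c(S)$, where
\[
\Psi_c(z)=z+c_0\,\Id+\sum_{k\ge1}c_k\ell_k(z).
\]
We have $\Psi_c(z)(0)=\ell_0(z)+\sum_{k\ge1}c_k\ell_k(z)$. By Lemma~\ref{unique}, this has a unique maximiser $z^*\in S$ for almost every $(c_k)_{k\ge1}$, and $z^*$ does not depend on $c_0$. For each interval with rational endpoints, at most one value of $c_0$ makes $z^*+c_0\,\Id$ constant on it. Hence $\Psi_c(z^*)$ is nowhere constant for $\Lambda$-almost every $c$. Proposition~\ref{onecurve} applies with $A=\cC$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{families}]
(a) Absorb $\delta$ into $\epsilon$, and rescale $\xi$ so that $\sn\phi=1$. Neither change affects \eqref{tails}. Let $A_n=\{x:\sn x>n\}$ and $p_n=P(|\xi|>2n)>0$. Then
\[
P(X\in A_n)\ge p_n-P(\sn\epsilon>n)=(1-o(1))\,p_n .
\]
So $P(\sn\epsilon>\eta n\mid X\in A_n)\to0$ for every $\eta>0$. Both $\sn{\,|X|-|\xi\phi|\,}$ and $\big|\sn X-|\xi|\big|$ are at most $\sn\epsilon$. With $N(x)=|x|/\sn x$, it follows that
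\[
\sn{\,N(X)-|\phi|\,}\le2\sn\epsilon/n\qquad\text{on }\{X\in A_n\}.
\]
Thus $|\phi|$, which is nowhere constant, is an anchor.

(b) By independence, the support of the score sequence is the product of the supports of the $\xi_k$. The support of $X$ is the image of this compact product under the continuous map $s\mapsto m+\sum_ks_k\phi_k$. As every $\phi_k(0)$ is positive, the value at $0$ is maximised only at $s=(b_k)$. Apply Proposition~\ref{onecurve}.

(c) The covariance hypothesis forces $G(0)$ to have positive variance. Let $\zeta$ be $G(0)$ standardised, let $m=E(G)$, and put $\phi(t)=\Cov\{G(t),\zeta\}$. Then $G=m+\zeta\phi+G_0$, where $G_0$ is a centred Gaussian curve independent of $\zeta$. Since $\zeta$ is a function of $G(0)$, the event $\{n\le\zeta\le n+1\}$ has the form $\{G\in A_n\}$ with $A_n$ invariant. On this event, $|\log w(G)|\le C'(n^p+\sn{G_0}^p)$ for a constant $C'$ and all $n\geq1$.

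Under the law reweighted by $w$, the probability that $\sn{G_0}>\eta n$ given $A_n$ is therefore at most
\[
e^{2C'n^p}\,\frac{E\big[e^{C'\sn{G_0}^p}\,\mathbf 1\{\sn{G_0}>\eta n\}\big]}{E\,e^{-C'\sn{G_0}^p}} .
\]
By Fernique's theorem, $E\,e^{a\sn{G_0}^2}<\infty$ for some $a>0$. As $p<2$, the expectation in the numerator is $O(e^{-a\eta^2n^2/2})$, and the bound tends to zero. Hence $X/n\to\phi$ in probability given $X\in A_n$. So $\phi/\sn\phi$ is an anchor, with $N(x)=x/\sn x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Let $\nu_1$ be the law of $X$. If some atom $x$ were the only atom in $[\{x\}]$, then conditioning on this invariant set would make $x$ an anchor. So each atom $x$ equals $x'\circ g_x^{-1}$ for another atom $x'$ and a warp $g_x\ne\Id$.

Let $\upsilon$ be the uniform law on the finite set $\Gamma$ of all the $g_x$ and their inverses. Fix $g\in\Gamma$, and define
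\[
\rho=(1+\eta)\upsilon-\eta\,\delta_{\Id},\qquad
\mu_2=\tfrac12(\delta_{\Id}+\delta_g),\qquad
\mu_1=\mu_2*\rho,\qquad
\nu_2=\rho*\nu_1 .
\]
The measure $\upsilon*\nu_1$ charges every atom of $\nu_1$. The measure $\mu_2*\upsilon$ charges both $g=\Id\circ g$ and $\Id=g\circ g^{-1}$. For small $\eta>0$, therefore, $\mu_1$ and $\nu_2$ are probability measures. By associativity, $\mu_1*\nu_1=\mu_2*\nu_2$.

Suppose that $\mu_1=\mu_2*\rho'$ for a probability measure $\rho'$. Then $\kappa=\rho-\rho'$ satisfies $\kappa+\delta_g*\kappa=0$, so $\kappa\{g^{n+1}\}=-\kappa\{g^n\}$ for all $n$. But $\kappa\{\Id\}\le-\eta$, and the powers of $g$ are distinct. This is impossible for a finite signed measure.

Finally, take independent $Z_i\sim\nu_i$ and $S_i\sim\mu_i$, put $h_i=E(S_i)$, and let $(X_i,T_i)$ be the centred version \eqref{centring} of $(Z_i,S_i)$. The observed laws agree. A relation $T_1\eqd T_2\circ R$ with $R$ independent of $T_2$ would give $S_1\eqd S_2\circ(h_2^{-1}\circ R\circ h_1)$, which we have just excluded.
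\end{proof}

\begin{proof}[Proof of Lemma \ref{anova}]
The chain rule gives $u=U_{Q_X}\sqrt{T'}$. By independence, $E(u\mid X)=v$. Since $\{\widetilde X\in A\}=\{X\in A\}$, we have $E(u\mid\widetilde X\in A)=E(v\mid X\in A)$. Unitarity gives $\|v\|=\|q\|$, and the identity follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
Call $j$ \emph{admissible} if $j\le n$ and $|I_j|\ge\sqrt n$. Write $\av_j$ for the average over $i\in I_j$, and $\av$ for averages over $\widehat I$. Put $Q_i=Q_{X_i}$ and $v_i=U_{Q_i}q$.

\smallskip
\emph{The population criterion.} Let $F_k$ and $F$ be warps that are absolutely continuous together with their inverses, and suppose that $F_k'\to F'$ in $L^1$. Then $F_k\to F$ uniformly and $\sqrt{F_k'}\to\sqrt{F'}$ in $L^2$. So $U_{F_k}\psi\to U_F\psi$ for continuous $\psi$, and by unitarity for all $\psi\in L^2$. Consequently
\[
\|U_{F_k}^{-1}q-U_F^{-1}q\|=\|q-U_{F_k}U_F^{-1}q\|\to0 .
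\]
Since $v=U_{F_X}^{-1}q$ is bounded in norm, strong anchoring gives $\Var(v\mid X\in A_k)\to0$ as $k\to\infty$. By invariance, $\{X\in A_k\}=\{X^\circ\in A_k\}$. Under the law of $X^\circ$, each $A_k$ can be approximated arbitrarily well by a member of the generating algebra. Hence
\begin{equation}\label{inf}
\inf\big\{\Var(v\mid X^\circ\in B_j):P(X^\circ\in B_j)>0\big\}=0 .
\end{equation}

\emph{A uniform law of large numbers.} For admissible $j$, let
\[
\Delta_j=\|\av_j(u_i-v_i)\|+d_W(\av_j\delta_{T_i},\mu),
\]
and let $\Delta^*_n$ be the largest of these numbers. Condition on $X_1,\dots,X_n$. Then the sets $I_j$ are fixed, and the $T_i$ are independent with law $\mu$.

With $m=|I_j|$, the conditional mean of $\Delta_j$ is at most $m^{-1/2}+w_m$. Here $w_m$ is the expected $d_W$ distance between $\mu$ and the empirical law of $m$ independent draws from it. Empirical laws on a separable metric space converge weakly almost surely, and the metric on $\bG$ is bounded, so $w_m\to0$.

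Changing one $T_i$ with $i\in I_j$ changes $\Delta_j$ by at most $3/m$. By the bounded differences inequality \citep{McD}, $\Delta_j$ exceeds its conditional mean by $\eta$ with probability at most $\exp(-2\eta^2m/9)$. There are at most $n$ admissible indices, each with $m\ge\sqrt n$. The Borel--Cantelli lemma gives $\Delta_n^*\to0$ almost surely. All limits below are almost sure.

\smallskip
\emph{The selected subsample.} The empirical variance of the $v_i$ over $I_j$ is $s_j^2=\|q\|^2-\|\av_jv_i\|^2$. All the $u_i$ and $v_i$ have norm at most one, so $\|\av_ju_i\|^2$ and $\|\av_jv_i\|^2$ differ by at most $2\Delta_n^*$. By the definition of $\hat\jmath$,
\[
s_{\hat\jmath}^2\le s_j^2+4\Delta_n^*\qquad\text{for every admissible }j .
\]
A fixed $j$ with $P(X^\circ\in B_j)>0$ is eventually admissible, and the strong law gives $s_j^2\to\Var(v\mid X^\circ\in B_j)$. By \eqref{inf}, $s_{\hat\jmath}\to0$.

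Let $H(t)=\int_0^tq^2$. For $a<b$ we have $\int_a^bq=E\int_a^b\sqrt{T'}>0$, so $H$ is strictly increasing and has a uniformly continuous inverse. A change of variables gives $H(Q_i(t))=\int_0^tv_i^2$. Hence
\[
\sn{H\circ Q_i-H\circ Q_l}\le2\|v_i-v_l\| .
\]
Since $\av_{i,l}\|v_i-v_l\|^2=2s_{\hat\jmath}^2\to0$, we conclude that $e_n:=\av_{i,l}\sn{Q_i-Q_l}\to0$.

\smallskip
\emph{The estimated warps.} Let $\omega_i$ be the modulus of continuity of $T_i$. Put $\omega(\eta)=E\,\omega_1(\eta)$, which tends to zero with $\eta$. The modulus of continuity at $\eta$ is a $2$-Lipschitz function of the warp, and point evaluation is $1$-Lipschitz. Therefore
\[
|\av_i\omega_i(\eta)-\omega(\eta)|\le2\Delta_n^*,\qquad \sn{\av_lT_l-\Id}\le\Delta_n^* .
\]
For any warps $g,h$ and any $\eta>0$,
\begin{equation}\label{modulus}
\sn{T_i\circ g-T_i\circ h}\le\omega_i(\eta)+\sn{g-h}/\eta .
\end{equation}
Now write $\overline Q-Q_i=\av_l(T_l\circ Q_l-T_l\circ Q_i)+(\av_lT_l-\Id)\circ Q_i$. By \eqref{modulus},
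\[
\av_i\sn{\overline Q-Q_i}\le\omega(\eta)+e_n/\eta+3\Delta_n^* .
\]
Letting $n\to\infty$ and then $\eta\to0$ shows that the left side tends to zero.

Finally, $\sn{\widehat T_i-T_i}=\sn{T_i\circ Q_i-T_i\circ\overline Q}$, so a second use of \eqref{modulus} proves (a). Part (b) follows from
\[
d_W(\widehat\mu_n,\mu)\le\av_i\sn{\widehat T_i-T_i}+\Delta_n^* .\qedhere
\]
\end{proof}

\end{document}
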